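\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, dsfont, amsthm, natbib, enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TO}{T^{\textnormal{P/N},\kappa}}

\begin{document}

\title{A Short Derivation of the Relative Difference Test\\ for Qualitative Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative difference test of Hudson and Shojaie asks whether an effect is more than $\kappa$ times as strong in one sub-population as in another.
Their main result gives the likelihood ratio statistic in closed form and finds its limiting distribution at every null parameter and along sequences approaching the origin.
The original proof uses a weighted projection, the delta method, and several covariance calculations.
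In this paper, we give a proof that needs none of these.
It rests on one observation: a disc that misses the null region lies in a single wedge of the alternative.
This identifies the statistic and its rejection region in one step, and it applies unchanged to the simultaneous test for qualitative interactions.
The proof allows arbitrarily unbalanced samples and corrects a scaling factor in the local power formula.
\end{abstract}

\section{Introduction}

Biomedical researchers often wish to know whether an association is confined to one group of patients.
A biomarker may be prognostic in only one subtype of a cancer, or two genes may be co-expressed only in diseased tissue.
Data cannot show that an effect is exactly zero, so \citet{hs} proposed to test instead whether the stronger of two effects exceeds a given multiple of the weaker.

Their main result is the distribution theory of this test, stated as their Lemma 1 and Propositions 1 and 2 and summarized by their formula (4) for the p-value.
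Their Lemma 2 and Propositions 3 and 4 are the corresponding statements for a test that also detects effects of opposite sign.

In this paper, we give a short proof of all of these statements.
The likelihood ratio statistic is a distance to the null region, and the original derivation computes it by finding the nearest null point.
We ask only when the distance exceeds a threshold.
The answer is a list of linear inequalities, from which both the closed form and the local limit can be read off.

\section{Background}

\subsection{Notation}

Let $\theta_g$ be a measure of association in sub-population $g\in\{1,2\}$, and let $h=3-g$ denote the other sub-population.
Estimates $\hat\theta_1,\hat\theta_2$ come from independent samples of sizes $n_1,n_2$, and $N=n_1+n_2$.
All limits are taken as $n_1,n_2\to\infty$.
For fixed $\theta$, we assume that $\sqrt{n_g}(\hat\theta_g-\theta_g)\to_d N(0,\sigma_g^2)$ with $\sigma_g>0$ known.
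We work on the standardized scale
\[
s_g=\sigma_g/\sqrt{n_g},\qquad X_g=\hat\theta_g/s_g,\qquad \mu_g=\theta_g/s_g,
\]
on which the assumption reads $X-\mu\to_d Z\sim N(0,I_2)$.

Fix $\kappa>1$.
Write $\theta_{\max}$ and $\theta_{\min}$ for the larger and smaller of $|\theta_1|,|\theta_2|$, and likewise for $\hat\theta$.
The relative difference null region is
\[
\Theta_0^\kappa=\{\theta:\theta_{\max}\le\kappa\theta_{\min}\}.
\]
Its boundary consists of four lines.
With $d_g=(s_g^2+\kappa^2s_h^2)^{1/2}$, the Wald statistics for these lines are
\[
L_{g1}=\frac{\hat\theta_g-\kappa\hat\theta_h}{d_g},\qquad
L_{g2}=\frac{\hat\theta_g+\kappa\hat\theta_h}{d_g},\qquad g\in\{1,2\}.
\]
Thus $L_{gj}=u_{gj}'X$, where $u_{gj}$ is the \emph{unit} vector with entry $s_g/d_g$ in position $g$ and entry $(-1)^j\kappa s_h/d_g$ in position $h$.

\subsection{Testing Composite Null Hypotheses}

Under the normal approximation to $\hat\theta$, minus twice the log likelihood ratio for a closed null region $\Theta_0$ is
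\begin{equation}
D^2=\min_{a\in\Theta_0}\sum_{g=1}^2(X_g-a_g/s_g)^2 .
\label{eq:D}
\end{equation}
That is, $D$ is the Euclidean distance from $X$ to the standardized null region.
Following \citet{hs}, we assign to an observed value $t$ of a statistic $T$ the p-value
\[
\rho(t)=\sup_{\theta\in\Theta_0}\lim\PP_\theta(T>t).
\]
The limit is taken before the supremum, a point to which we return in Section 4.2.

\subsection{Existing Methodology}

\citet{gs} derived the likelihood ratio test for effects of opposite sign.
\citet{rs} and \citet{mms} treat two correlated estimates, and the latter reduce a null region formed by a cone and its negative to that problem by a change of basis.
\citet{kim} treats any finite number of correlated estimates.
The work closest to our argument is that of \citet{sasabuchi}; see also \citet{berger}.
There the alternative is a polyhedral cone, or a cone together with its negative, and the likelihood ratio test rejects when the Wald statistics for all faces are significant in the same direction.
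The relative difference alternative consists of four cones, and the only derivation for it that we know is that of Hudson and Shojaie.

Their proof has three separate parts.
The closed form comes from computing a weighted projection and simplifying the residual sum of squares.
The boundary limit comes from the delta method and a limit for the random denominator.
The local limit comes from splitting a tail probability into four terms and carrying covariance matrices through linear transformations.
Similar calculations are then made for the simultaneous test.

We keep several of their ideas: the four-term splitting, the argument for interior points, and the informal remark that the signs and order of the estimates eventually stabilize.
The pivot we use on the boundary is that of \citet{fieller}, and our Lemma 1 is elementary geometry for which we claim no priority.
What we add is the observation that the splitting already determines the likelihood ratio statistic, so that no minimization has to be carried out.
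On the standardized scale, the remaining steps concern only unit linear forms in a standard normal vector.

Our numbering and corrections refer to the 2020 preprint.
We have not compared them with the later journal article \citep{hs24}.

\section{Proposed Derivation}

\subsection{Distance to the Complement of a Union of Wedges}

We call a set $\{x\in\mathds R^2:u'x>0,\ v'x>0\}$, with $u$ and $v$ unit vectors, a \emph{wedge} with normals $u,v$.
A disc cannot pass from one wedge to a disjoint one without leaving their union.
This gives the following lemma.
All proofs are in the Appendix.

\begin{lemma}
Let $C$ be the complement of a union of finitely many pairwise disjoint wedges with normals $u_i,v_i$.
Then for every $t\ge0$,
\[
\{x:\operatorname{dist}(x,C)>t\}=\bigsqcup_i\{x:u_i'x>t,\ v_i'x>t\},
\]
where $\bigsqcup$ denotes a disjoint union.
\end{lemma}

\subsection{Likelihood Ratio Test for Relative Difference Hypothesis}

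Let $D^\kappa$ be the distance in \eqref{eq:D} for $\Theta_0=\Theta_0^\kappa$.
The statistic of Hudson and Shojaie is
\[
T^\kappa=\frac{\hat\theta_{\max}-\kappa\hat\theta_{\min}}{\hat d},
\]
where $\hat d=d_g$ if $|\hat\theta_g|>|\hat\theta_h|$, and $\hat d=(d_1^2+d_2^2)^{1/2}$ in case of a tie.
In their notation, $\hat d=(\hat\tau_{\max}+\kappa^2\hat\tau_{\min})^{1/2}$.
The alternative region consists of four wedges, one around each coordinate half-axis, so Lemma 1 applies.

\begin{lemma}
For every $t\ge0$,
\begin{equation}
\{D^\kappa>t\}=\{T^\kappa>t\}=\bigsqcup_{g\in\{1,2\},\ \epsilon=\pm1}\{\epsilon L_{g1}>t,\ \epsilon L_{g2}>t\}.
\label{eq:key}
\end{equation}
In particular, $D^\kappa=\max\{T^\kappa,0\}$, so the likelihood ratio test rejects for large positive $T^\kappa$.
\end{lemma}

We next consider a fixed nonzero null parameter.
Near a nonzero boundary point, $T^\kappa$ is exactly a linear function of $X$, so there is nothing to expand.

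\begin{proposition}
Let $\theta$ be fixed. With no condition on the ratio $n_1/n_2$, the following hold.
\begin{enumerate}[(i)]
\item If $\theta_{\max}<\kappa\theta_{\min}$, then $T^\kappa\to_p-\infty$.
\item If $\theta_{\max}=\kappa\theta_{\min}>0$, then $T^\kappa\to_d N(0,1)$.
\end{enumerate}
\end{proposition}

Near the origin, all four wedges must be taken into account.
Let $\theta_g=n_g^{-1/2}c_g$ with $c_g\in\mathds R$, and suppose that
\begin{equation}
\sqrt{n_g}\,\hat\theta_g\to_d N(c_g,\sigma_g^2)\quad(g=1,2),\qquad n_1/N\to\lambda\in[0,1].
\label{eq:local}
\end{equation}
The vectors $u_{gj}$ depend only on the direction of $(s_1,s_2)$, and
\[
\sqrt{n_1n_2/N}\,(s_1,s_2)\to(r_1,r_2)\equiv\left(\sigma_1\sqrt{1-\lambda},\ \sigma_2\sqrt\lambda\right)\ne0 .
\]
Hence $u_{gj}$ tends to the unit vector $u^*_{gj}$ obtained by replacing $s$ with $r$.
Put
\[
\gamma=(c_1/\sigma_1,\ c_2/\sigma_2)',\qquad W_{gj}=(u^*_{gj})'(Z+\gamma).
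\]

\begin{proposition}
Under \eqref{eq:local}, for every $t\ge0$,
\begin{equation}
\PP(T^\kappa>t)\to\sum_{g=1}^2\left\{\PP(W_{g1}>t,\ W_{g2}>t)+\PP(W_{g1}<-t,\ W_{g2}<-t)\right\}.
\label{eq:power}
\end{equation}
The pair $(W_{g1},W_{g2})$ is bivariate normal with unit variances, and its means and correlation are
\begin{equation}
\mathbb EW_{gj}=\frac{r_g\gamma_g+(-1)^j\kappa r_h\gamma_h}{\sqrt{r_g^2+\kappa^2r_h^2}},\qquad
\nu_g=\frac{r_g^2-\kappa^2r_h^2}{r_g^2+\kappa^2r_h^2}.
\label{eq:means}
\end{equation}
\end{proposition}

Here $r_1\gamma_1=\sqrt{1-\lambda}\,c_1$ and $r_2\gamma_2=\sqrt\lambda\,c_2$.
\citet{hs} have $(1-\lambda)c_1$ and $\lambda c_2$ in these places, and Section 4.1 shows that the square roots are needed.
The difference vanishes at $c=0$, so it does not affect the p-value, which we now recover.

\begin{remark}
Suppose $n_1/N\to\lambda\in[0,1]$.
At $\theta=0$, the statistic $T^\kappa$ has a continuous limiting distribution function $F^\kappa$, and for $t\ge0$ the tail $1-F^\kappa(t)$ is given by \eqref{eq:power} with $c=0$.
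For every real $t$, the p-value is
\[
\rho^\kappa(t)=\max\{1-\Phi(t),\ 1-F^\kappa(t)\},
\]
where $\Phi$ is the standard normal distribution function.
For $\alpha\in(0,1)$, the test that rejects when $\rho^\kappa(T^\kappa)<\alpha$ has limiting type-I error rate at most $\alpha$ at each fixed $\theta\in\Theta_0^\kappa$.
\end{remark}

\subsection{Simultaneous Test of Qualitative Interactions}

The null region for the simultaneous test is $\Theta_0^\kappa\cap\{\theta:\theta_1\theta_2\ge0\}$.
The statistic $\TO$ is the corresponding squared distance \eqref{eq:D}.
The alternative now consists of two wedges, whose sides lie on lines we have already used.

\begin{lemma}
For every $t\ge0$,
\begin{equation}
\{\TO>t\}=\bigsqcup_{\epsilon=\pm1}\left\{\epsilon L_{11}>\sqrt t,\ -\epsilon L_{21}>\sqrt t\right\}.
\label{eq:omni}
\end{equation}
In particular, $\TO=\min\{L_{11}^2,L_{21}^2\}\,\mathds 1(L_{11}L_{21}<0)$, and the indicator is that of the event that $\hat\theta$ lies in the alternative region.
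\end{lemma}

\begin{proposition}
At a fixed interior point of the null region, $\TO\to_p0$.
At a fixed nonzero boundary point, $\PP(\TO>t)\to\frac12\PP(\chi_1^2>t)$ for every $t\ge0$.
\end{proposition}

\begin{proposition}
Under \eqref{eq:local}, for every $t\ge0$,
\[
\PP(\TO>t)\to\PP\left(V_1>\sqrt t,\ V_2>\sqrt t\right)+\PP\left(V_1<-\sqrt t,\ V_2<-\sqrt t\right),
\]
where $(V_1,V_2)=(W_{11},-W_{21})$ is bivariate normal with unit variances, means determined by \eqref{eq:means}, and correlation
$\kappa(r_1^2+r_2^2)\{(r_1^2+\kappa^2r_2^2)(r_2^2+\kappa^2r_1^2)\}^{-1/2}$.
\end{proposition}

\subsection{A Simpler Expression for the P-value}

The results above complete the derivation.
As a by-product, the wedges also show when the second term of the p-value can be dropped.
Let $\beta_g\in[0,\pi/2]$ satisfy $\tan\beta_g=r_g/(\kappa r_h)$, so that $\beta_g$ is the limiting half-angle of the wedges around axis $g$.
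Using the polar representation of \citet{craig}, define
\[
G_t(\beta)=\frac1\pi\int_0^\beta\exp\left(-\frac{t^2}{2\sin^2\psi}\right)d\psi .
\]

\begin{proposition}
For $t\ge0$, we have $1-F^\kappa(t)=2G_t(\beta_1)+2G_t(\beta_2)$.
Moreover, $\rho^\kappa(t)=1-\Phi(t)$ for all $t\ge0$ if and only if
\[
(\kappa^2-1)r_1r_2\ge\kappa(r_1^2+r_2^2).
\]
\end{proposition}

With equal standard errors, the condition is $\kappa\ge1+\sqrt2$.

\section{Examples}

Two examples clarify what can be asserted in Proposition 2 and Remark 1.
In both, $n_1=n_2$ and $\sigma_1=\sigma_2=1$, and the estimates may be taken to be exactly normal.

\subsection{Scaling of the Local Means}

Let $c=(m\sqrt{1+\kappa^2},0)$ with $m>0$.
By \eqref{eq:means}, the means of $(W_{11},W_{12},W_{21},W_{22})$ are $(m,m,-\kappa m,\kappa m)$.
The means stated by \citet{hs} are these divided by $\sqrt2$.
Take $t=0.9m$ and let $m\to\infty$.
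The right side of \eqref{eq:power} tends to one, whereas with the smaller means each of its four terms tends to zero.
The formula without the square roots is therefore incorrect.

\subsection{Pointwise and Uniform Error Control}

Let $c=(b,b)$, so that the null hypothesis holds for every $\kappa$.
As $\kappa\downarrow1$, the vector $(W_{11},W_{12},W_{21},W_{22})$ tends to $(A,B,-A,B)$, where $A\sim N(0,1)$ and $B\sim N(\sqrt2\,b,1)$ are independent.
The right side of \eqref{eq:power} thus tends to $\PP(|A|>t)\PP(|B|>t)$.
Choose $t$ with $1-\Phi(t)=.04$.
The product equals $.0064$ at $b=0$ and exceeds $.07$ for some large $b$.
For $\kappa$ close enough to one, we then have $\rho^\kappa(t)=.04$, so the test at level $.05$ rejects whenever $T^\kappa>t$.
Along a sequence of null parameters, it does so with limiting probability above $.07$.
The guarantee in Remark 1 therefore cannot, in general, be made uniform over the null region.
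\citet{mms} describe a similar effect for sign tests with strongly negatively correlated estimates.

\section{Discussion}

We have obtained the statistics and limiting distributions for both tests of Hudson and Shojaie from one lemma about discs and the joint limit of four Wald statistics.
The argument also covers estimated variances.
Lemmas 2 and 3 hold for any positive $s_1,s_2$.
Replacing $\sigma_g$ by a consistent estimate throughout changes each unit vector by $o_p(1)$ and preserves the limits of $X-\mu$ and, under \eqref{eq:local}, of $X$.

We have not considered inversion of the test in $\kappa$, or optimality.
In view of Section 4.2, it would be useful to determine the values of $\kappa$ and $r_1/r_2$ for which the error rate is controlled uniformly.

\begin{thebibliography}{99}

\bibitem[Berger(1989)]{berger}
Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. \emph{Journal of the American Statistical Association} \textbf{84}, 192--199.

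\bibitem[Craig(1991)]{craig}
Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In \emph{IEEE MILCOM '91 Conference Record}, 571--575.

\bibitem[Fieller(1940)]{fieller}
Fieller, E. C. (1940). The biological standardization of insulin. \emph{Supplement to the Journal of the Royal Statistical Society} \textbf{7}, 1--64.

\bibitem[Gail and Simon(1985)]{gs}
Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. \emph{Biometrics} \textbf{41}, 361--372.

\bibitem[Hudson and Shojaie(2020)]{hs}
Hudson, A. and Shojaie, A. (2020). Statistical inference for qualitative interactions with applications to precision medicine and differential network analysis. arXiv:2010.08703.

\bibitem[Hudson and Shojaie(2024)]{hs24}
Hudson, A. and Shojaie, A. (2024). Statistical inference on qualitative differences in the magnitude of an effect. \emph{Statistics in Medicine} \textbf{43}.

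\bibitem[Kim(2026)]{kim}
Kim, D. (2026). Testing sign agreement. arXiv:2608.10294.

\bibitem[Miller et~al.(2024)]{mms}
Miller, D. L., Molinari, F., and Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.

\bibitem[Russek-Cohen and Simon(1993)]{rs}
Russek-Cohen, E. and Simon, R. M. (1993). Qualitative interactions in multifactor studies. \emph{Biometrics} \textbf{49}, 467--477.

\bibitem[Sasabuchi(1980)]{sasabuchi}
Sasabuchi, S. (1980). A test of a multivariate normal mean with composite hypotheses determined by linear inequalities. \emph{Biometrika} \textbf{67}, 429--439.

\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proofs for the Relative Difference Test}

This subsection contains the whole proof of the main result.

\begin{proof}[\textbf{Proof of Lemma 1}]
The set $C$ is closed, so $\operatorname{dist}(x,C)>t$ if and only if the closed disc with center $x$ and radius $t$ misses $C$.
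The disc is connected and the wedges are open and disjoint, so this happens if and only if the disc lies in one wedge, which is then unique.
For a unit vector $u$, the minimum of $u'y$ over the disc is $u'x-t$.
Hence the disc lies in wedge $i$ if and only if $u_i'x>t$ and $v_i'x>t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 2}]
The set indexed by $(g,\epsilon)$ in \eqref{eq:key} is $\{\epsilon\hat\theta_g-\kappa|\hat\theta_h|>td_g\}$.
Since $t\ge0$ and $\kappa>1$, this inequality forces $\epsilon\hat\theta_g>|\hat\theta_h|$.
It therefore says exactly that $\hat\theta_g$ is strictly the larger estimate in absolute value, that its sign is $\epsilon$, and that $T^\kappa>t$.
Ties give $T^\kappa\le0$.
This proves disjointness and the second equality, as statements about all $\hat\theta\in\mathds R^2$.

At $t=0$, they say that the standardized alternative region is the disjoint union of four wedges with normals $\epsilon u_{g1},\epsilon u_{g2}$.
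Lemma 1 now gives the first equality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
In case (i), the numerator of $T^\kappa$ tends in probability to a negative constant, and $0<\hat d\le d_1+d_2\to0$.

In case (ii), let $|\theta_g|=\kappa|\theta_h|>0$.
With probability tending to one, the estimates have the signs of $\theta_1,\theta_2$ and satisfy $|\hat\theta_g|>|\hat\theta_h|$.
On that event,
\[
T^\kappa=\frac{\operatorname{sign}(\theta_g)\hat\theta_g-\kappa\operatorname{sign}(\theta_h)\hat\theta_h}{d_g}=u'X=u'(X-\mu),
\]
where $u$ is one of the nonrandom unit vectors $\pm u_{gj}$, and $u'\mu=(|\theta_g|-\kappa|\theta_h|)/d_g=0$.
Every subsequence has a further subsequence along which $u$ tends to a unit vector $u^*$, and there $u'(X-\mu)\to_d(u^*)'Z\sim N(0,1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 2}]
By \eqref{eq:local} and independence, $X\to_dZ+\gamma$.
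Since $u_{gj}\to u_{gj}^*$, the $L_{gj}$ converge jointly in distribution to the $W_{gj}$.
Each $W_{gj}$ is normal with unit variance, so $\PP(W_{gj}=\pm t)=0$, and the probabilities of the four disjoint events in \eqref{eq:key} converge to the four terms of \eqref{eq:power}.
The expressions in \eqref{eq:means} are the inner products $(u_{gj}^*)'\gamma$ and $(u_{g1}^*)'u_{g2}^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark 1}]
The statistic $T^\kappa$ is a function of $X$ and the direction of $(s_1,s_2)$, continuous wherever $s_1|X_1|\ne s_2|X_2|$.
Since $\PP(r_1|Z_1|=r_2|Z_2|)=0$, it converges in distribution at $\theta=0$.
The limit almost surely equals one of the eight normal variables $\pm W_{gj}$, so it has no atoms.
Proposition 1 covers every other null point, which gives the formula for $\rho^\kappa$.
Finally, $\rho^\kappa$ is continuous and nonincreasing from one to zero.
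The test thus rejects when $T^\kappa>t_\alpha$, where $t_\alpha$ is the largest solution of $\rho^\kappa(t)=\alpha$, and $\lim\PP_\theta(T^\kappa>t_\alpha)\le\rho^\kappa(t_\alpha)=\alpha$ for each null $\theta$.
\end{proof}

\subsection*{Proofs for the Simultaneous Test}

\begin{proof}[\textbf{Proof of Lemma 3}]
A parameter is null if and only if $\theta=0$ or $\theta_1/\theta_2\in[1/\kappa,\kappa]$, that is, if and only if
\begin{equation}
(\theta_1-\kappa\theta_2)(\theta_2-\kappa\theta_1)\ge0 .
\label{eq:product}
\end{equation}
The standardized alternative region is therefore the disjoint union of the two wedges with normals $\epsilon u_{11},-\epsilon u_{21}$.
Apply Lemma 1 with threshold $\sqrt t$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 3}]
At an interior point, $\hat\theta$ lies in the null region with probability tending to one, and then $\TO=0$.
At a nonzero boundary point, exactly one factor in \eqref{eq:product} vanishes.
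The corresponding statistic $L_{g1}$ equals $u_{g1}'(X-\mu)$, which tends to $N(0,1)$ as in Proposition 1.
The other, $L_{h1}$, tends in probability to $+\infty$ or to $-\infty$.
One event in \eqref{eq:omni} thus has limiting probability zero, and the other has limiting probability $1-\Phi(\sqrt t)=\frac12\PP(\chi_1^2>t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 4}]
Use \eqref{eq:omni} in place of \eqref{eq:key} in the proof of Proposition 2.
The correlation is $-(u_{11}^*)'u_{21}^*$.
\end{proof}

\subsection*{Calculation of the P-value}

\begin{proof}[\textbf{Proof of Proposition 5}]
Take $c=0$ and write $(Z_g,Z_h)=(R\cos\phi,R\sin\phi)$.
The angle $\phi$ is uniform on $(-\pi,\pi]$ and independent of $R$, and $\PP(R>x)=e^{-x^2/2}$ for $x\ge0$.
For $\beta\in[0,\pi/2]$, conditioning on $\phi$ gives
\[
\PP(Z_g\sin\beta-|Z_h|\cos\beta>t)=\PP\{R\sin(\beta-|\phi|)>t\}=G_t(\beta).
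\]
At $\beta=\beta_g$, the left side is $\PP(W_{g1}>t,\ W_{g2}>t)$, so the first claim follows from \eqref{eq:power} and the symmetry $Z\mapsto-Z$.
At $\beta=\pi/2$, we obtain Craig's formula $1-\Phi(t)=G_t(\pi/2)$.

The integrand of $G_t$ is nondecreasing on $(0,\pi/2]$, so $G_t$ is superadditive there.
If $\beta_1+\beta_2\le\pi/4$, then
\[
1-F^\kappa(t)\le G_t(2\beta_1+2\beta_2)\le G_t(\pi/2)=1-\Phi(t).
\]
Otherwise, $1-F^\kappa(0)=2(\beta_1+\beta_2)/\pi>1/2=1-\Phi(0)$.
Finally, $\beta_1+\beta_2\le\pi/4$ if and only if $\sin(\beta_1+\beta_2)\le\cos(\beta_1+\beta_2)$, and the addition formulas turn this into $\kappa(r_1^2+r_2^2)\le(\kappa^2-1)r_1r_2$.
\end{proof}

\end{document}
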